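# Optimal Localized Uniform Convergence for Nonconvex-Strongly-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization in nonconvex-strongly-concave (NC-SC) minimax learning is commonly measured by the distance between the empirical and population primal gradients. Consider $\beta$-smooth losses with dual condition number $\kappa$, primal dimension $d$, dual dimension $d'$ and $n$ samples. The best known localized bound grows by $\beta r\kappa^2\sqrt{d/n}$ at distance $r$ from the optimum. We determine the exact worst-case growth up to absolute constants, for all $n,d,d',\kappa$ and all confidence levels. It never exceeds the order $\beta r\kappa^{3/2}\sqrt{d/n}$. When $d'\ll d$ it is smaller still, and it has a regime of order $\beta r\sqrt\kappa\,(d/n)^{1/4}$. Under a Polyak-Łojasiewicz (PL) condition, we reduce by a factor $\kappa^2$ the sample size at which the bound becomes dimension-free, and we remove the condition number from the variance term of the excess primal risk. Lower bounds show that the new sample size requirements are tight up to an iterated logarithm when $d'=d$.

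## 1 Introduction

Adversarial training, robust optimization and policy evaluation are posed as stochastic minimax problems and solved on a finite sample. When the loss is nonconvex in the minimization variable, an algorithm can only be expected to find a nearly stationary point of the empirical primal function. A uniform bound on the deviation of primal gradients transfers this guarantee to the population problem, whichever algorithm was used.

Zhu, Li and Liu [2024] proved the first localized bound of this kind. It consists of the gradient noise at the optimum $x^*$ plus a term of order $\beta\kappa^2\|x-x^*\|\sqrt{d/n}$. Under a PL condition with condition number $\kappa_x$, they absorbed the second term once $n\gtrsim\kappa^4\kappa_x^2d$, and obtained $O(1/n^2)$ excess risk under low noise. We know of no later improvement of these uniform bounds and of no lower bound for them.

The factor $\kappa^2$ comes from bounding the variance of the dual gradient by its largest possible value. This loses information, because the population maximizer moves far only where the average curvature is small, and there the dual gradients also have small variance. We combine this fact with chaining in suitable coordinates and obtain the following results.

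- We prove a localized bound for NC-SC problems (Theorem 1) and a lower bound that matches it at every radius and in all parameters (Theorem 3). The optimal power of $\kappa$ is $3/2$, and only $\min\{d,d'\}$ dimensions pay this power.
- Under the PL condition, the dimension-free gradient bound holds once $n\gtrsim\kappa^2\kappa_x^2d$ (Theorem 4).
- Once $n\gtrsim\kappa_x(\kappa_x+\kappa)(d+d')$, the variance factor in the excess primal risk improves from $(\sigma_x^2+\kappa^2\sigma_y^2)/\mu_x$ to $\sigma_x^2/\mu_x+\sigma_y^2/\mu_y$, and the bound extends to the duality gap (Theorem 5). Both sample size requirements are necessary when $d'=d$ (Theorem 6).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 applies them to algorithms, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Minimax optimization.** Lin et al. [2020] analyzed gradient descent ascent (GDA) and its stochastic version (SGDA) for NC-SC problems, and Yang et al. [2020] treated two-sided PL problems. Tight stochastic oracle lower bounds were obtained by Zhang, Wu and Yang [2026] and Zhou [2026]. These works count oracle calls and do not compare the empirical and population landscapes.

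**Algorithmic stability.** Stability bounds for minimax learners appear in [Zhang et al., 2021; Lei et al., 2021; Li and Liu, 2022; Zeng et al., 2026]. For minimization, Zhu et al. [2025] and Nguyen-Cung and Nguyen [2026] derived dimension-free gradient bounds and fast rates. Such results need a stable algorithm or curvature of the empirical risk. Our bounds hold at all points at once, and curvature in $x$ is only ever assumed for the population risk.

**Uniform convergence.** Mei et al. [2018] studied uniform convergence of gradients, and Xu and Zeevi [2020] localized it by chaining and peeling. For $L$-Lipschitz NC-SC losses, Zhang et al. [2024] proved the unlocalized bound $\tilde O(L\kappa\sqrt{d/n})$ in expectation. Zhu, Li and Liu [2024], the closest work to ours, removed the Lipschitz assumption using the method of Xu and Zeevi.

We use the same peeling scheme and three other known ideas.

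- Bounding gradient variance by co-coercivity is standard in smooth convex learning; see Zhang et al. [2017].
- Our coordinates are a variant of the parametrization of Minty [1962]. Related parametrizations were used for empirical subdifferentials by Davis and Drusvyatskiy [2022] and Areces et al. [2026].
- Our lower bounds attach independent randomness to a packing of the sphere, as in Feldman [2016].

## 3 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^{d'}$ be closed convex sets. We assume that $\mathcal Y$ has nonempty interior, since otherwise we can work in its affine hull. Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from $P$, with empirical measure $P_n$. For $w=(x,y)$ put

$$F(w)=Pf(w;\cdot),\qquad F_S(w)=P_nf(w;\cdot),\qquad G=F_S-F.$$

We assume that $f$ and $\nabla f$ are integrable. Norms are Euclidean, $B(x,r)$ is a closed ball, and $C,c>0$ are absolute constants that may change from line to line.

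**Assumption 1 (NC-SC problem).** For every $z$, the gradient of $f(\cdot,\cdot\,;z)$ is $\beta$-Lipschitz on $\mathcal X\times\mathcal Y$, and $f(x,\cdot\,;z)$ is $\mu_y$-strongly concave for every $x\in\mathcal X$. We write $\kappa=\beta/\mu_y\ge1$.

**Definition 1 (Primal functions).** Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ and $\Phi_S(x)=\max_{y\in\mathcal Y}F_S(x,y)$, with maximizers $y(x)$ and $y_S(x)$.

By Danskin's theorem, $\nabla\Phi(x)=\nabla_xF(x,y(x))$ and $\nabla\Phi_S(x)=\nabla_xF_S(x,y_S(x))$. Fix a minimizer $x^*$ of $\Phi$, and let $y^*=y(x^*)$ and $w^*=(x^*,y^*)$. The generalization error and the sampling errors at the optimum are

$$\mathcal E(x)=\|\nabla\Phi(x)-\nabla\Phi_S(x)\|,\qquad e_x=\|\nabla_xG(w^*)\|,\qquad e_y=\|\nabla_yG(w^*)\|.$$

**Assumption 2 (Bernstein condition at the optimum).** For all integers $k\ge2$, $\mathbb E\|\nabla_xf(w^*;z)\|^k\le\frac{k!}2\sigma_x^2B_x^{k-2}$. The same holds for $\nabla_yf$ with parameters $\sigma_y,B_y$.

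**Remark 1.** Put $\nu_x=\sigma_x\sqrt{\log(4/\delta)/n}+B_x\log(4/\delta)/n$, and define $\nu_y$ in the same way. Under Assumption 2, Lemma 1 gives, with probability at least $1-\delta$,

$$e_x\le C\nu_x,\qquad e_y\le C\nu_y.\tag{1}$$

This is our only use of Assumption 2. We state the theorems in terms of $e_x$ and $e_y$, so they also apply to heavier tails.

## 4 Uniform Localized Convergence and Matching Lower Bounds

For $t\ge1$ define

$$\varepsilon_t=\min\Big\{1,\sqrt{\tfrac{d+t}{n}}\Big\},\qquad \eta_t=\min\Big\{1,\sqrt{\tfrac{\kappa(\min\{d,d'\}+t)}{n}}\Big\},$$

$$\Lambda(t)=\kappa\eta_t+\min\{\kappa\varepsilon_t,\sqrt{\kappa\varepsilon_t}\}.$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For any $r>0$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\sup_{x\in\mathcal X\cap B(x^*,r)}\mathcal E(x)\le e_x+2\kappa e_y+C\beta r\,\Lambda(t).$$

*(b) For any $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

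$$\mathcal E(x)\le e_x+2\kappa e_y+C\beta r_x\,\Lambda(t_x),$$

*where $r_x=\max\{\|x-x^*\|,\rho\}$ and $t_x=\log(e/\delta)+2\log(3+\log_2(r_x/\rho))$.*

For comparison, we restate the previous bound in our notation.

**Theorem 2 (Zhu, Li and Liu [2024], Theorem 1).** *Let Assumptions 1 and 2 hold, with compact domains and $\mathcal X\subseteq B(x^*,R)$. Put $p=d+\log\frac{16\log_2(\sqrt2Rn+1)}\delta$. With probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

$$\mathcal E(x)\le C(\nu_x+\kappa\nu_y)+C\beta\max\{\|x-x^*\|,1/n\}\,\kappa^2\Big(\sqrt{\frac pn}+\frac pn\Big).$$

**Remark 2.** We always have $\Lambda(t)\le2\min\{\kappa,\kappa^{3/2}\sqrt{(d+t)/n}\}$. So Theorem 1(b) with $\rho=1/n$, together with (1), improves the localized term of Theorem 2 by a factor of order at least $\sqrt\kappa$, for every $d'$ and without bounded domains.

The gain is larger when the dual variable is low-dimensional. For fixed $d'$ and $t$, and for $\kappa^2\le d\le n\le\kappa^2d$,

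$$\Lambda(t)\asymp\sqrt\kappa\,(d/n)^{1/4}.$$

At $n=d$ this is $\sqrt\kappa$, compared with $\kappa^2$ in Theorem 2.

The next theorem shows that every regime of $\Lambda$ occurs.

**Theorem 3.** *Fix $\beta,\mu_y$ with $\kappa\ge2$, integers $n,d,d'\ge1$, and $r>0$, $t\ge1$. There is a problem on compact domains that satisfies Assumption 1, has a unique primal minimizer and has $\nabla f(w^*;z)=0$ for all $z$, such that with probability at least $ce^{-t}$,*

$$\sup_{x\in\mathcal X\cap B(x^*,r)}\mathcal E(x)\ge c\beta r\,\Lambda(t).$$

**Remark 3.** The noise terms of Theorem 1 are also needed. Take $f=\frac\beta2xy-\frac{\mu_y}2y^2+z(\sigma_xx+\sigma_yy)$ on $\mathbb R^2$, where $z$ is a random sign. Then $\mathcal E(x)=e_x+\kappa e_y/2$ for all $x$.

We now turn to dimension-free bounds.

**Assumption 3 ($x$-side PL condition).** For some $\mu_x\in(0,\beta]$ and all $(x,y)\in\mathcal X\times\mathcal Y$,

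$$F(x,y)-\inf_{x'\in\mathcal X}F(x',y)\le\frac{\|\nabla_xF(x,y)\|^2}{2\mu_x}.$$

In addition, $\nabla\Phi(x^*)=0$ and $\Phi(x)-\Phi(x^*)\ge\frac{\mu_x}2\|x-x^*\|^2$. We write $\kappa_x=\beta/\mu_x$.

**Remark 4.** The two additional requirements follow from the PL inequality when it holds on $\mathbb R^d$ and $x^*$ is unique [Yang et al., 2020; Karimi et al., 2016]. They persist when $x$ is then restricted to a ball around $x^*$. We list them because they are not automatic on a general domain. Theorem 4 uses only $\nabla\Phi(x^*)=0$ and the error bound $\mu_x\|x-x^*\|\le\|\nabla\Phi(x)\|$. The proof of Zhu, Li and Liu uses both as well.

For $0<\rho\le R$ and $\delta\in(0,1)$, let

$$J=\lceil\log_2(4\kappa\kappa_xR/\rho)\rceil,\qquad \bar t=\log\frac{e(J+1)}\delta.$$

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\mathcal X\subseteq B(x^*,R)$ and $d'$ arbitrary. If $n\ge C\kappa^2\kappa_x^2(d+\bar t)$, then with probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

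$$\mathcal E(x)\le\|\nabla\Phi_S(x)\|+2e_x+2\kappa e_y+\mu_x\rho.\tag{2}$$

**Remark 5.** With $\rho=1/n$ and (1), inequality (2) is, up to constants, Theorem 3 of Zhu, Li and Liu, which requires $n\gtrsim\kappa^4\kappa_x^2p$. Their excess risk bound

$$\Phi(x)-\Phi(x^*)\le\frac C{\mu_x}\big(\|\nabla\Phi_S(x)\|^2+\nu_x^2+\kappa^2\nu_y^2\big)+\frac{C\mu_x}{n^2}\tag{3}$$

follows from (2) and Lemma 7. It therefore also holds at the smaller sample size.

The risk bound can be improved further by not passing through $\mathcal E$. Let $N_{\mathcal Y}(y)$ be the normal cone of $\mathcal Y$ at $y$. Define the duality gap and the stationarity residual by

$$\mathrm{Gap}(w)=\Phi(x)-\inf_{x'\in\mathcal X}F(x',y),\qquad \mathcal R(w)^2=\frac{\|\nabla_xF(w)\|^2}{\mu_x}+\frac{\operatorname{dist}(\nabla_yF(w),N_{\mathcal Y}(y))^2}{\mu_y}.$$

Define $\mathcal R_S$ in the same way, with $F_S$ in place of $F$.

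**Theorem 5.** *Let Assumptions 1 and 3 hold, with $\mathcal X\times\mathcal Y\subseteq B(w^*,R)$. If $n\ge C\kappa_x(\kappa_x+\kappa)(d+d'+\bar t)$, then with probability at least $1-\delta$, every $w\in\mathcal X\times\mathcal Y$ satisfies*

$$\mathrm{Gap}(w)\le4\mathcal R_S(w)^2+\frac{4e_x^2}{\mu_x}+\frac{4e_y^2}{\mu_y}+\frac{\mu_x\rho^2}2.$$

*On the same event, every $x\in\mathcal X$ satisfies*

$$\Phi(x)-\Phi(x^*)\le\frac{4\|\nabla\Phi_S(x)\|^2}{\mu_x}+\frac{4e_x^2}{\mu_x}+\frac{4e_y^2}{\mu_y}+\frac{\mu_x\rho^2}2.\tag{4}$$

The coefficient of the dual noise in (4) is smaller than in (3) by a factor of order $\kappa\kappa_x$. The last theorem shows that neither sample size requirement can be weakened when $d'=d$, apart from the iterated logarithm in $\bar t$.

**Theorem 6.** *Let $\kappa,\kappa_x\ge C$, $d=d'\ge2$, $t\ge1$ and $\rho\le1/4$. In each case below there is a problem on compact domains that satisfies Assumptions 1 and 3 and has $\nabla f(w^*;z)=0$ for all $z$, for which the stated event has probability at least $ce^{-t}$.*

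*(a) If $n\le c\kappa^2\kappa_x^2(d+t)$, then (2) fails at some $x$.*

*(b) If $n\le c\kappa_x(\kappa_x+\kappa)(d+t)$, then (4) fails at some $x$.*

**Remark 6.** Theorems 3 and 6 concern inequalities that hold uniformly in $x$. They do not rule out better guarantees for a particular algorithm.

## 5 Application

### 5.1 Empirical Saddle Point

Combining (1) and (4) gives the following bound. It covers every empirical saddle point whose $x$-component is interior to $\mathcal X$.

**Corollary 1.** *Let Assumption 2 and the conditions of Theorem 5 hold. With probability at least $1-2\delta$, every $\hat x$ with $\nabla\Phi_S(\hat x)=0$ satisfies $\Phi(\hat x)-\Phi(x^*)\le\mathcal V_n$, where*

$$\mathcal V_n=C\Big(\frac{\sigma_x^2}{\mu_x}+\frac{\sigma_y^2}{\mu_y}\Big)\frac{\log(4/\delta)}n+C\Big(\frac{B_x^2}{\mu_x}+\frac{B_y^2}{\mu_y}\Big)\frac{\log^2(4/\delta)}{n^2}+\frac{\mu_x\rho^2}2.$$

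**Remark 7.** If $\sigma_x^2+\sigma_y^2=O(1/n)$ and $\rho=1/n$, the rate is $O(\log^2(4/\delta)/n^2)$. The variance factor cannot be reduced. For

$$f=\tfrac{\mu_x}2x^2+\sqrt{\mu_x\mu_y}\,xy-\tfrac{\mu_y}2y^2+z(\sigma_xx+\sigma_yy),$$

with a random sign $z$ and large enough domains, the empirical saddle point has excess risk exactly $\frac14(e_x/\sqrt{\mu_x}+e_y/\sqrt{\mu_y})^2$.

### 5.2 Gradient Descent Ascent and Its Stochastic Version

The event in Theorem 5 does not depend on the algorithm, so (4) can be averaged along any trajectory.

**Corollary 2.** *On the event of Corollary 1, all sequences $x_1,\dots,x_T\in\mathcal X$ satisfy*

$$\frac1T\sum_{j=1}^T\big(\Phi(x_j)-\Phi(x^*)\big)\le\frac4{\mu_xT}\sum_{j=1}^T\|\nabla\Phi_S(x_j)\|^2+\mathcal V_n.$$

The average on the right is the quantity that Lin et al. [2020] bound for GDA, and in expectation for SGDA. Their guarantees can be inserted whenever the iterates remain in $\mathcal X$.

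| Quantity | Zhu, Li and Liu [2024] | This work | Lower bound |
|---|---|---|---|
| Coefficient of $\beta r$ in $\mathcal E$ | $\kappa^2(\sqrt{d/n}+d/n)$ | $\min\{\kappa,\kappa^{3/2}\sqrt{d/n}\}$ | Theorem 3 |
| Sample size, gradient bound | $\kappa^4\kappa_x^2d$ | $\kappa^2\kappa_x^2d$ | Theorem 6(a) |
| Sample size, risk bound | $\kappa^4\kappa_x^2d$ | $\kappa_x(\kappa_x+\kappa)d$ | Theorem 6(b) |
| Variance factor in the risk | $(\sigma_x^2+\kappa^2\sigma_y^2)/\mu_x$ | $\sigma_x^2/\mu_x+\sigma_y^2/\mu_y$ | Remark 7 |

*Table 1: Comparison for $d'=d$ at fixed confidence, omitting constants and iterated logarithms.*

## 6 Conclusion

We determined the worst-case rate of localized uniform convergence of primal gradients in NC-SC problems. Under the PL condition we obtained smaller sample size requirements and a smaller variance term, with matching lower bounds when $d'=d$. Two points remain open. We have not shown that the iterated logarithm is necessary, and we do not know whether Theorem 5 must depend on $d'$ when $d'\gg d$.

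## A Auxiliary Lemmata

**Lemma 1 (Vector Bernstein inequality [Pinelis, 1994]).** *Let $h$ take values in a separable Hilbert space, with $P\|h\|^k\le\frac{k!}2\sigma^2B^{k-2}$ for all integers $k\ge2$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$\|(P_n-P)h\|\le C\big(\sigma\sqrt{u/n}+Bu/n\big).$$

*The moment condition holds in particular if $P\|h\|^2\le\sigma^2$ and $\|h\|\le B$.*

We call $u$ the level.

**Lemma 2 (Chaining).** *Let $\mathcal T$ be a set, let $\tau_0\in\mathcal T$, and let $\theta:\mathcal T\to\mathbb R^k$ satisfy $\|\theta(\tau)-\theta(\tau_0)\|\le a$ for all $\tau$. Let $(h_\tau)_{\tau\in\mathcal T}$ be Hilbert-valued functions of $z$ with*

$$\|h_\tau-h_{\tau'}\|_{L^2(P)}\le V_2\|\theta(\tau)-\theta(\tau')\|,\qquad \sup_z\|h_\tau(z)-h_{\tau'}(z)\|\le V_\infty\|\theta(\tau)-\theta(\tau')\|.$$

*For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\sup_\tau\|(P_n-P)(h_\tau-h_{\tau_0})\|\le Ca\Big(V_2\sqrt{\frac{k+u}n}+V_\infty\frac{k+u}n\Big).$$

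*Proof.* Use the pseudometric $\|\theta(\tau)-\theta(\tau')\|$. Let $\mathcal T_0=\{\tau_0\}$. For $j\ge1$, let $\mathcal T_j\subseteq\mathcal T$ be a $2^{-j}a$-net with at most $(3\cdot2^j)^k$ points. Let $\pi_j\tau$ be a point of $\mathcal T_j$ nearest to $\tau$.

There are at most $e^{4jk}$ pairs $(\pi_j\tau,\pi_{j-1}\tau)$, each at distance at most $3\cdot2^{-j}a$. Apply Lemma 1 to each difference $h_{\pi_j\tau}-h_{\pi_{j-1}\tau}$ at level $4jk+2j+u\le6j(k+u)$. The total failure probability is at most $\sum_{j\ge1}2e^{-2j-u}\le e^{-u}$. Since $h_{\pi_j\tau}\to h_\tau$ uniformly and $\sum_jj2^{-j}<\infty$, summing over $j$ proves the claim. ∎

**Lemma 3 (Maxima of sign averages).** *For each $k\ge1$ there is a finite set $U_k$ of unit vectors in $\mathbb R^k$, with pairwise distances at least $1$, that has the following property. Let $(\bar\omega_v)_{v\in U_k}$ be independent, each an average of $N$ independent uniform signs. For $t\ge1$, with probability at least $ce^{-t}$,*

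$$\max_v\bar\omega_v\ge c\min\{1,\sqrt{(k+t)/N}\}.$$

*Proof.* Take a maximal $1$-separated subset of the sphere. The caps $\{\langle v,\cdot\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$ [Ball, 1997, Lemma 2.2]. Hence $|U_k|\ge e^{k/8}$.

By Montgomery-Smith [1990], there are absolute constants $c_1,C_1>0$ such that, for all $s>0$,

$$\Pr\big(\bar\omega_v\ge c_1\min\{1,s/\sqrt N\}\big)\ge c_1e^{-C_1s^2}.$$

Choose $s^2=(k+t)/(8C_1)$. By independence, at least one of these events occurs with probability at least $\frac12\min\{1,c_1|U_k|e^{-(k+t)/8}\}\ge ce^{-t}$. ∎

**Lemma 4 (Co-coercivity; see Pérez-Aros and Vilches [2021]).** *If $h$ is concave with $\beta$-Lipschitz gradient on $\mathcal Y$, then for all $y,y'\in\mathcal Y$,*

$$\|\nabla h(y)-\nabla h(y')\|^2\le\beta\langle\nabla h(y)-\nabla h(y'),y'-y\rangle.$$

*Proof.* If $h$ is $C^2$, then $\nabla h(y)-\nabla h(y')=H(y'-y)$ for a symmetric matrix $0\preceq H\preceq\beta I$, and $H^2\preceq\beta H$. Mollification gives the claim for general $h$ at interior points. Continuity extends it to $\mathcal Y$. ∎

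## B Lemmata for Minimax Problems

From now on we write $\mu=\mu_y$. The first lemma is standard [Lin et al., 2020; Zhang et al., 2024].

**Lemma 5.** *Under Assumption 1, the maps $y(\cdot)$ and $y_S(\cdot)$ are $\kappa$-Lipschitz, and $\nabla\Phi$ and $\nabla\Phi_S$ are $2\beta\kappa$-Lipschitz. Moreover,*

$$\mathcal E(x)\le\|\nabla_xG(x,y(x))\|+\beta\|y_S(x)-y(x)\|,\qquad \mu\|y_S(x)-y(x)\|\le\|\nabla_yG(x,y(x))\|.\tag{5}$$

*Proof.* Let $h_1,h_2$ be $\mu$-strongly concave on $\mathcal Y$, with maximizers $y_1,y_2$. The optimality conditions give

$$\mu\|y_1-y_2\|^2\le\langle\nabla h_1(y_2)-\nabla h_2(y_2),y_1-y_2\rangle.$$

This proves both claims about maximizers. The remaining claims follow from smoothness. ∎

Call $(x,y,q)\in\mathcal X\times\mathcal Y\times\mathbb R^{d'}$ *admissible* if $\nabla_yF(x,y)+q\in N_{\mathcal Y}(y)$. Equivalently, $y$ maximizes $F(x,\cdot)+\langle q,\cdot\rangle$ over $\mathcal Y$. For two triples, $\Delta$ denotes the value at the first minus the value at the second. All our upper bounds rest on the next lemma.

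**Lemma 6.** *Let Assumption 1 hold. For admissible triples $(x_i,y_i,q_i)$, $i=1,2$, put $w_i=(x_i,y_i)$, $p_i=\nabla_xF(w_i)$ and*

$$M=\langle\Delta p,\Delta x\rangle+\beta\|\Delta x\|^2+\langle\Delta q,\Delta y\rangle.$$

*(a) We have $\mu\|\Delta y\|^2\le M$ and*

$$\|\nabla_yf(w_1;\cdot)-\nabla_yf(w_2;\cdot)\|_{L^2(P)}\le\sqrt{2\beta M}+\beta\|\Delta x\|.$$

*(b) With $\theta_i=(p_i+2\beta x_i,\sqrt\kappa\,q_i)$, we have*

$$\|\nabla_yf(w_1;\cdot)-\nabla_yf(w_2;\cdot)\|_{L^2(P)}\le\sqrt3\,\|\Delta\theta\|,\qquad\sup_z\|\nabla f(w_1;z)-\nabla f(w_2;z)\|\le\sqrt\kappa\,\|\Delta\theta\|.$$

*Proof.* (a) Let

$$D_1=F(x_1,y_1)-F(x_1,y_2)+\langle\nabla_yF(w_1),y_2-y_1\rangle,$$

and define $D_2$ by exchanging the indices. Strong concavity gives $D_i\ge\frac\mu2\|\Delta y\|^2$. Admissibility, followed by smoothness in $x$, gives

$$D_1+D_2\le[F(x_1,y_1)-F(x_2,y_1)]+[F(x_2,y_2)-F(x_1,y_2)]+\langle\Delta q,\Delta y\rangle\le M.$$

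This proves the first claim.

Let $m=(y_1+y_2)/2$. The function

$$\varphi(\tau)=F(w_1)-F(x_1,y_1+\tau(y_2-y_1))+\tau\langle\nabla_yF(w_1),y_2-y_1\rangle$$

is convex and nonnegative on $[0,1]$. Therefore

$$D_1=\varphi(1)\ge\tfrac12\varphi'(\tfrac12)=\langle\nabla_yF(w_1)-\nabla_yF(x_1,m),m-y_1\rangle.$$

Applying Lemma 4 to $f(x_1,\cdot\,;z)$ and integrating over $z$ gives

$$P\|\nabla_yf(w_1;\cdot)-\nabla_yf(x_1,m;\cdot)\|^2\le\beta D_1.$$

The same holds for index $2$. The gradients at $(x_1,m)$ and $(x_2,m)$ differ by at most $\beta\|\Delta x\|$. The triangle inequality and $\sqrt{D_1}+\sqrt{D_2}\le\sqrt{2M}$ finish part (a).

(b) Put $g=\Delta p+2\beta\Delta x$. By Young's inequality and part (a),

$$M=\langle g,\Delta x\rangle-\beta\|\Delta x\|^2+\langle\Delta q,\Delta y\rangle\le\frac{\|g\|^2}{2\beta}-\frac\beta2\|\Delta x\|^2+\frac{\|\Delta q\|^2}{2\mu}+\frac M2.$$

Thus $\beta M+\beta^2\|\Delta x\|^2\le\|\Delta\theta\|^2$. The first claim follows from (a) and Cauchy-Schwarz. The second follows from $\beta^2\|\Delta w\|^2\le\beta^2\|\Delta x\|^2+\kappa\beta M\le\kappa\|\Delta\theta\|^2$. ∎

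**Lemma 7.** *Under Assumptions 1 and 3, every $w=(x,y)$ satisfies*

$$\frac{\mu_x}2\|x-x^*\|^2+\frac\mu2\|y-y^*\|^2\le\Phi(x)-\Phi(x^*)+\frac\mu2\|y-y^*\|^2\le\mathrm{Gap}(w)\le\frac12\mathcal R(w)^2.$$

*In particular, $\Phi(x)-\Phi(x^*)\le\|\nabla\Phi(x)\|^2/(2\mu_x)$ and $\mu_x\|x-x^*\|\le\|\nabla\Phi(x)\|$.*

*Proof.* The first inequality is part of Assumption 3. The second holds because

$$\inf_{x'}F(x',y)\le F(x^*,y)\le\Phi(x^*)-\tfrac\mu2\|y-y^*\|^2.$$

Let $q(w)$ be the shortest vector that makes $(x,y,q(w))$ admissible. Its norm is $\operatorname{dist}(\nabla_yF(w),N_{\mathcal Y}(y))$. By strong concavity,

$$\Phi(x)-F(w)\le\sup_{y'}\Big\{\langle q(w),y-y'\rangle-\tfrac\mu2\|y'-y\|^2\Big\}\le\frac{\|q(w)\|^2}{2\mu}.$$

Adding the PL inequality gives the third inequality. The last two claims are the case $y=y(x)$. ∎

## C Proofs of the Upper Bounds in Section 4

### C.1 Proof of Theorem 1

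Part (b) follows from part (a). Take a union bound over the radii $2^j\rho$ with $t=\log(e/\delta)+2\log(j+2)$, $j\ge0$. For each $x$, use the smallest $j$ with $r_x\le2^j\rho$.

For part (a), write $\varepsilon=\varepsilon_t$, $\eta=\eta_t$ and $\mathcal X_r=\mathcal X\cap B(x^*,r)$.

**Case 1: $\eta=1$.** Lemma 5 gives $\mathcal E(x)\le\mathcal E(x^*)+4\beta\kappa r\le e_x+\kappa e_y+4\beta\kappa r$ on $\mathcal X_r$.

**Case 2: $\eta<1$ and $d\le d'$.** Here $\eta=\sqrt\kappa\,\varepsilon$. The triples $(x,y(x),0)$ are admissible, and any two of them have $M\le3\beta\kappa\|\Delta x\|^2$ by Lemma 5.

Apply Lemma 2 twice on $\mathcal X_r$, with $\theta(x)=x$ and level $t+1$. For $\nabla_xf(x,y(x);\cdot)$ take $V_2=V_\infty=2\beta\kappa$. For $\nabla_yf(x,y(x);\cdot)$, Lemma 6(a) allows $V_2=4\beta\sqrt\kappa$ and $V_\infty=2\beta\kappa$. With probability at least $1-e^{-t}$, for all $x\in\mathcal X_r$,

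$$\|\nabla_xG(x,y(x))\|\le e_x+C\beta\kappa r\varepsilon,\qquad\|\nabla_yG(x,y(x))\|\le e_y+C\beta r\eta.$$

The claim follows from (5).

**Case 3: $\eta<1$ and $d'<d$.** Put $\zeta=\kappa^{-1/4}\eta$, so that $n\zeta^2=\sqrt\kappa\,(d'+t)$. Let $\mathcal Y_0=\mathcal Y\cap B(y^*,2\kappa r)$. Choose an $(r/\kappa)$-net $\mathcal N\subseteq\mathcal Y_0$ with

$$\log|\mathcal N|\le d'\log(5\kappa^2)\le Cn\zeta^2.$$

For $y,y'\in\mathcal Y_0$ define

$$b_{y,y'}(z)=f(x^*,y;z)-f(x^*,y';z)+\langle\nabla_yf(x^*,y;z),y'-y\rangle\in\big[0,\tfrac\beta2\|y-y'\|^2\big].$$

*Step 1: four uniform estimates.* We claim that with probability at least $1-e^{-t}$, all $x\in\mathcal X_r$ and $y,y'\in\mathcal Y_0$ satisfy

$$\|\nabla_yG(x^*,y(x))\|\le W:=e_y+C\beta r\eta,\tag{6}$$

$$\|\nabla G(x,y)-\nabla G(x^*,y)\|\le C\beta r(\varepsilon+\zeta),\tag{7}$$

$$\|\nabla_xG(x^*,y)-\nabla_xG(x^*,y')\|\le C\beta\zeta(\|y-y'\|+r),\tag{8}$$

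and, whenever $s=\|y-y'\|$ lies in $[r,\sqrt\kappa\,r]$,

$$(P-P_n)b_{y,y'}\le\eta P_nb_{y,y'}+C\beta rs\eta+C\mu rs.\tag{9}$$

We prove (6) at level $t+1$. The other three estimates use at most $3|\mathcal N|^2$ applications of Lemmata 1 and 2, each at level $Cn\zeta^2$. For large enough $C$, the total failure probability is at most $e^{-t}$.

For (6), let $q_x=\nabla_yF(x,y(x))-\nabla_yF(x^*,y(x))$. Then $\|q_x\|\le\beta r$, $q_{x^*}=0$, and $(x^*,y(x),q_x)$ is admissible. For two such triples $M=\langle\Delta q,\Delta y\rangle$. Lemma 6(a) then gives $\|\Delta y\|\le\|\Delta q\|/\mu$ and $M\le\|\Delta q\|^2/\mu$. Apply Lemma 2 to $\nabla_yf(x^*,y(x);\cdot)$ with $\theta(x)=q_x\in\mathbb R^{d'}$, $a=\beta r$, $V_2=\sqrt{2\kappa}$ and $V_\infty=\kappa$.

Estimate (7) follows from smoothness if $\varepsilon=1$. Otherwise, for each $y_0\in\mathcal N$, apply Lemma 2 to $\nabla f(w;\cdot)$ on $\mathcal X_r\times(\mathcal Y_0\cap B(y_0,2r))$. Here $\theta(w)=w$, $k\le2d$, $a=3r$ and $V_2=V_\infty=\beta$.

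For (8), do the same with $x=x^*$ fixed, so that $k=d'$. Two points of $\mathcal Y_0$ at distance at most $r$ lie in a common ball $B(y_0,2r)$, which proves (8) for such pairs. For other pairs, divide the segment into pieces of length at most $r$.

For (9), first let $b$ correspond to a pair of net points at distance $s'$, and put $K=\beta s'^2/2$. Since $Pb^2\le K\,Pb$, Lemma 1 gives

$$(P-P_n)b\le C\big(\zeta\sqrt{K\,Pb}+K\zeta^2\big)\le\frac\eta2Pb+\frac{CK\zeta^2}\eta.$$

Rearranging yields $(P-P_n)b\le\eta P_nb+CK\eta/\sqrt\kappa$.

Now replace a general pair $y,y'$ by nearest net points. Then $s'\le3s$, so $K\le C\beta\sqrt\kappa\,rs$. The replacement changes $b$ pointwise by at most $C\beta s\cdot r/\kappa=C\mu rs$. Indeed, the gradient of $b_{y,y'}$ in $y'$ has norm at most $\beta\|y-y'\|$, and

$$b_{y,y'}-b_{\tilde y,y'}=b_{y,\tilde y}+\langle\nabla_yf(x^*,y;\cdot)-\nabla_yf(x^*,\tilde y;\cdot),y'-\tilde y\rangle.$$

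This proves (9).

*Step 2: reduction to the dual displacement.* Fix $x\in\mathcal X_r$, and write $\bar y=y(x)$ and $\ell=\|y_S(x)-\bar y\|$. Since $\|\bar y-y^*\|\le\kappa r$, estimates (7) and (8) give

$$\|\nabla_xG(x,\bar y)\|\le e_x+C\beta r(\kappa\eta+\varepsilon)\le e_x+C\beta r\Lambda(t).$$

By (5), it remains to show that

$$\beta\ell\le2\kappa e_y+C\beta r\Lambda(t).\tag{10}$$

Estimates (5), (6) and (7) give $\beta\ell\le\kappa e_y+C\beta r\kappa(\eta+\varepsilon)$. This proves (10) if $\kappa\varepsilon\le1$. Otherwise, put $s=r\sqrt{\kappa\varepsilon}\in[r,\sqrt\kappa\,r]$. If $\ell\le s$, then (10) is immediate. So assume $\ell>s$.

*Step 3: comparison of function values.* Let $v=(y_S(x)-\bar y)/\ell$ and $y'=\bar y+sv\in\mathcal Y_0$. For $\tau\in[0,\ell]$ put $\varphi(\tau)=F(x,\bar y+\tau v)$ and $\varphi_S(\tau)=F_S(x,\bar y+\tau v)$. Optimality and strong concavity give

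$$\varphi'(\tau)\le-\mu\tau,\qquad\varphi_S'(\tau)\ge\mu(\ell-\tau)\ge0.$$

Integrating the difference over $[0,s]$ yields $\mu\ell s\le G(x,y')-G(x,\bar y)$.

By (7), for every $y\in\mathcal Y_0$,

$$|G(x,y)-G(x^*,y)-\langle\nabla_xG(x^*,y),x-x^*\rangle|\le C\beta r^2(\varepsilon+\zeta).$$

By the definition of $b$,

$$G(x^*,y')-G(x^*,\bar y)=\langle\nabla_yG(x^*,\bar y),y'-\bar y\rangle+(P-P_n)b_{\bar y,y'}.$$

Combining these facts with (6), (8) and $r\le s$, we obtain

$$\mu\ell s\le Ws+(P-P_n)b_{\bar y,y'}+C\beta rs\zeta+C\beta r^2\varepsilon.\tag{11}$$

To use (9), we bound $P_nb_{\bar y,y'}$. Moving from $x^*$ to $x$ changes each gradient by at most $\beta r$, so

$$P_nb_{\bar y,y'}\le\int_0^s\big(\varphi_S'(0)-\varphi_S'(\tau)\big)\,d\tau+2\beta rs\le s\varphi_S'(0)+2\beta rs.$$

Moreover, $\varphi_S'(0)\le\varphi_S'(0)-\varphi'(0)\le\|\nabla_yG(x,\bar y)\|\le W+2\beta r$. Hence $P_nb_{\bar y,y'}\le s(W+4\beta r)$.

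Insert this bound and (9) into (11), and use $\beta r^2\varepsilon=\mu s^2$. Dividing by $s$ gives

$$\mu\ell\le2W+C\beta r\eta+C\mu s.$$

Multiplying by $\kappa$ proves (10). ∎

### C.2 Proof of Theorem 4

Let $\gamma=\sqrt{(d+\bar t)/n}\le1/\kappa$. For $0\le j\le J$ put $a_j=2^j\mu_x\rho$ and

$$\mathcal T_j=\{x\in\mathcal X:\|\nabla\Phi(x)\|\le a_j\}.$$

Each $\mathcal T_j$ contains $x^*$. Also $\mathcal T_J=\mathcal X$, because $\|\nabla\Phi\|\le2\beta\kappa R\le a_J$.

Use the coordinates $\theta(x)=\nabla\Phi(x)+2\beta x\in\mathbb R^d$. By Lemma 7, $\|\theta(x)-\theta(x^*)\|\le3\kappa_xa_j$ on $\mathcal T_j$. By Lemma 6(b) with $q=0$, Lemma 2 applies to $\nabla_xf(x,y(x);\cdot)$ with $V_2=V_\infty=\sqrt\kappa$. It applies to $\nabla_yf(x,y(x);\cdot)$ with $V_2=\sqrt3$ and $V_\infty=\sqrt\kappa$.

These $2(J+1)$ applications at level $\bar t$ all succeed with probability at least $1-\delta$. On this event, (5) gives, for all $j$ and all $x\in\mathcal T_j$,

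$$\mathcal E(x)\le e_x+\kappa e_y+C\kappa\kappa_x\gamma a_j\le e_x+\kappa e_y+a_j/4.$$

The last step uses the condition on $n$. For the smallest $j$ with $x\in\mathcal T_j$ we have $a_j\le2\max\{\|\nabla\Phi(x)\|,\mu_x\rho\}$. Therefore

$$\mathcal E(x)\le e_x+\kappa e_y+\tfrac12\big(\|\nabla\Phi_S(x)\|+\mathcal E(x)+\mu_x\rho\big),$$

which rearranges to (2). ∎

### C.3 Proof of Theorem 5

Write $\|(g_1,g_2)\|_*^2=\|g_1\|^2/\mu_x+\|g_2\|^2/\mu$ and $\gamma=\sqrt{(d+d'+\bar t)/n}\le1/\sqrt\kappa$. For $0\le j\le J$ put $a_j=2^j\sqrt{\mu_x}\,\rho$ and $\mathcal T_j=\{w:\mathcal R(w)\le a_j\}$. Each $\mathcal T_j$ contains $w^*$. We apply Lemma 2 twice on each $\mathcal T_j$ at level $\bar t$, and work on the resulting event of probability at least $1-\delta$.

For $\nabla_xf$, take $\theta(w)=w$ and $V_2=V_\infty=\beta$. By Lemma 7 the radius is at most $a_j\sqrt{1/\mu_x+1/\mu}$. Hence, on $\mathcal T_j$,

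$$\mu_x^{-1/2}\|\nabla_xG(w)-\nabla_xG(w^*)\|\le Ca_j\gamma\sqrt{\kappa_x(\kappa_x+\kappa)}.$$

For $\nabla_yf$, take $\theta(w)=(\nabla_xF(w)+2\beta x,\sqrt\kappa\,q(w))$, with $q(w)$ as in the proof of Lemma 7. The radius is at most

$$a_j\Big(\sqrt{\mu_x}+\frac{2\beta}{\sqrt{\mu_x}}+\sqrt\beta\Big)\le\frac{4\beta a_j}{\sqrt{\mu_x}}.$$

Lemma 6(b) allows $V_2=\sqrt3$ and $V_\infty=\sqrt\kappa$. Hence, on $\mathcal T_j$,

$$\mu^{-1/2}\|\nabla_yG(w)-\nabla_yG(w^*)\|\le Ca_j\gamma\sqrt{\kappa\kappa_x}.$$

The condition on $n$ now gives $\|\nabla G(w)-\nabla G(w^*)\|_*\le a_j/4$ on $\mathcal T_j$. Outside $\mathcal T_J$, smoothness bounds the same norm by $2\beta R/\sqrt{\min\{\mu_x,\mu\}}\le a_J/2$. So every $w$ satisfies

$$\|\nabla G(w)-\nabla G(w^*)\|_*\le\tfrac12\max\{\mathcal R(w),a_0\}.$$

Since $\mathcal R(w)\le\mathcal R_S(w)+\|\nabla G(w)\|_*$, it follows that

$$\mathcal R(w)\le\max\big\{2\mathcal R_S(w)+2\|\nabla G(w^*)\|_*,\;a_0\big\}.$$

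Lemma 7 turns this into the bound on the gap. For (4), take $y=y_S(x)$, for which $\mathcal R_S(w)^2=\|\nabla\Phi_S(x)\|^2/\mu_x$. ∎

## D Proofs of the Lower Bounds in Section 4

Let $\psi(p)=(1-4\|p\|^2)_+^3$. This function is $C^2$, and its gradient and Hessian are bounded by absolute constants. It vanishes for $\|p\|\ge1/2$, and it satisfies $\psi(0)=1$ and $1-\psi(p)\le12\|p\|^2$. At any point, at most one of the translates $\psi(\cdot-v)$, $v\in U_k$, is nonzero. All of them vanish on $B(0,1/2)$.

Each sample contains independent uniform signs $(\omega_v)_{v\in U_k}$, with empirical means $\bar\omega_v$. We write $c_0\le1/24$ for a small enough absolute constant. Coordinates not used in a construction range over unit balls and enter $f$ through $\frac\beta2\|x_{\rm extra}\|^2-\frac\mu2\|y_{\rm extra}\|^2$. In every construction, $\Phi$ has the unique minimizer $0$, and we have $w^*=0$ and $\nabla f(0;z)=0$.

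### D.1 Proof of Theorem 3

It suffices to give one construction for each term of $\Lambda(t)$.

**The term $\kappa\eta_t$.** Let $k=\min\{d,d'\}$, $K=\min\{\kappa,n\}$ and $L=2\kappa r/9$. Each sample also contains an independent variable $\xi$, equal to $K$ with probability $1/K$ and to $0$ otherwise. Put

$$h_\omega(p)=c_0\sum_{v\in U_k}\omega_v\psi(p-v)\langle v,p-v\rangle.$$

Then $\|\nabla^2h_\omega\|\le1$ and $\nabla h_\omega(v)=c_0\omega_vv$. On $B(0,r)\times B(0,\kappa r)\subseteq\mathbb R^k\times\mathbb R^k$, define

$$f=\frac\beta4\langle x,y\rangle-\frac\mu2\|y\|^2-\frac{\mu\xi}8\Big(\frac12\|y\|^2-L^2h_\omega(y/L)\Big).$$

The eigenvalues of $-\nabla_{yy}^2f$ lie in $[\mu,\mu+\mu\xi/4]$. Since $\xi\le\kappa$ and $\kappa\ge2$, Assumption 1 holds. The population maximizer is $y(x)=2\kappa x/9$. For $v\in U_k$ we therefore have $y(rv)=Lv$ and

$$\nabla_yF_S(rv,Lv)=\frac{\mu L}8\big(1-\bar\xi+c_0P_n(\xi\omega_v)\big)v,\qquad\bar\xi=P_n\xi.$$

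Since $\mathbb E\bar\xi=1$ and $\mathbb E\bar\xi^2\le2$, the Paley-Zygmund and Markov inequalities give $\Pr(1/2\le\bar\xi\le16)\ge1/16$. Condition on values $\xi_1,\dots,\xi_n$ in this event. Then $P_n(\xi\omega_v)$ is $\bar\xi$ times an average of $N=n\bar\xi/K\le16n/K$ signs.

By Lemma 3 and symmetry, with conditional probability at least $ce^{-t}$ there is $v$ with $(1-\bar\xi)P_n(\xi\omega_v)\ge0$ and

$$|P_n(\xi\omega_v)|\ge c\min\{1,\sqrt{K(k+t)/n}\}=c\eta_t.$$

The unconstrained maximizer of $F_S(rv,\cdot)$ has norm at most $\kappa r/4$, so it equals $y_S(rv)$. Since $\nabla_yF_S(rv,\cdot)$ is $5\mu$-Lipschitz, we get $\|y_S(rv)-Lv\|\ge cL\eta_t$. Hence

$$\mathcal E(rv)=\frac\beta4\|y_S(rv)-Lv\|\ge c\beta r\kappa\eta_t.$$

**The term $\min\{\kappa\varepsilon_t,\sqrt{\kappa\varepsilon_t}\}$.** If $d=1$, this term is at most $\kappa\eta_t$. So let $d\ge2$, $k=d-1$ and $s=r\max\{1,\sqrt{\kappa\varepsilon_t}\}$. For $x=(x',x_0)\in B(0,r)\subseteq\mathbb R^k\times\mathbb R$ and $y\in[-s,s]$, define

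$$f=\frac\beta4y\Big(x_0+\frac{c_0r^2}s\sum_{v\in U_k}\omega_v\psi(x'/r-v)\Big)+\frac\mu2\|x\|^2-\frac\mu2y^2.$$

Because $|y|\le s$ and $r\le s$, the random part has Hessian norm at most $Cc_0\beta\le\beta/4$. Thus Assumption 1 holds.

With probability at least $ce^{-t}$, some $v$ has $\bar\omega_v\ge c\varepsilon_t$. At $x=(rv,0)$ we then have $y(x)=0$ and

$$y_S(x)=\min\Big\{s,\frac{c_0\kappa r^2\bar\omega_v}{4s}\Big\}\ge cr\min\{\kappa\varepsilon_t,\sqrt{\kappa\varepsilon_t}\}.$$

The $x_0$-coordinate of $\nabla\Phi_S(x)-\nabla\Phi(x)$ equals $\beta y_S(x)/4$, which gives the claim. ∎

### D.2 Proof of Theorem 6

We give two constructions. In each, with probability at least $ce^{-t}$, there is a point $x$ with the following properties. In the first,

$$\|\nabla\Phi_S(x)\|\le12\mu_x,\qquad\mathcal E(x)\ge c\kappa\kappa_x\varepsilon_t\,\mu_x,\qquad\Phi(x)-\Phi(x^*)\ge c\kappa\kappa_x\varepsilon_t^2\,\mu_x.\tag{12}$$

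In the second, provided $\kappa_x\varepsilon_t\ge C$,

$$\nabla\Phi_S(x)=0,\qquad\Phi(x)-\Phi(x^*)\ge\mu_x/8.\tag{13}$$

These imply the theorem, because $e_x=e_y=0$ and $\rho\le1/4$. In case (a), $\kappa\kappa_x\varepsilon_t$ exceeds a large constant, so (12) contradicts (2). In case (b), either $\kappa\kappa_x\varepsilon_t^2$ or $\kappa_x\varepsilon_t$ exceeds a large constant, so (12) or (13) contradicts (4).

**Construction for (12).**

*Step 1: a random convex body.* Let $k=\lfloor d/2\rfloor$. For $x'$ in the unit ball of $\mathbb R^k$, put

$$m_\omega(x')=x'+c_0\sum_{v\in U_k}\omega_v\psi(x'-v)v,$$

$$\mathcal K_\omega=\{m:\|m\|\le2,\ \langle m,v\rangle\le1+c_0\omega_v\text{ for all }v\in U_k\}.$$

We check that $m_\omega(x')\in\mathcal K_\omega$. The norm constraint is clear, and $\langle x',v\rangle\le1-\frac12\|x'-v\|^2$. If $\|x'-v\|<1/2$, then

$$\langle m_\omega(x'),v\rangle\le1-\tfrac12\|x'-v\|^2+c_0\omega_v+12c_0\|x'-v\|^2\le1+c_0\omega_v.$$

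Otherwise $\langle m_\omega(x'),v\rangle\le7/8+c_0\le1-c_0$.

Define

$$g(x',y;\omega)=\min_{m\in\mathcal K_\omega}\Big\{\langle x'-m,y\rangle+\tfrac12\|m-m_\omega(x')\|^2\Big\},\qquad\bar g=Pg.$$

The function $g$ is concave in $y$ and vanishes at $y=0$. The minimizer $\hat m$ is the projection of $m_\omega(x')+y$ onto $\mathcal K_\omega$, and

$$\nabla_yg=x'-\hat m,\qquad\nabla_{x'}g=y+Dm_\omega(x')^\top(m_\omega(x')-\hat m).$$

The Jacobian $Dm_\omega$ is bounded and Lipschitz with absolute constants, and $\|m_\omega(x')-\hat m\|\le\min\{4,\|y\|\}$. We record three consequences.

1. For an absolute constant $L_0\ge1$, the gradient $\nabla g$ is $L_0$-Lipschitz and $\|\nabla_{x'}g\|\le L_0\|y\|$.
2. If $\|x'\|,\|y\|\le1/4$, then $\hat m=x'+y$ and $\nabla_{x'}g=0$.
3. Choosing $m=m_\omega(x')$ shows that $\bar g\le0$. Equality holds at $(v,\tau v)$ for $v\in U_k$ and $\tau\ge0$, since there $\hat m=m_\omega(v)=(1+c_0\omega_v)v$.

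*Step 2: the loss.* Let $\alpha=\beta/(34L_0)$ and $\lambda=6\mu_x$. For $x=(x',x'')$ in the product of two unit balls of $\mathbb R^k$, and $y\in B(0,\kappa)\subseteq\mathbb R^k$, define

$$f=\alpha g(x',y;\omega)+16\alpha L_0\langle x'',y\rangle+\frac\lambda2\|x\|^2-\frac\mu2\|y\|^2.$$

Take $\kappa_x\ge102$ and $\kappa\ge2$. The smoothness constant is at most $17\alpha L_0+\max\{\lambda,\mu\}\le\beta$, so Assumption 1 holds. Also $\Phi(0)=0$ by property 3, and $\Phi(x)\ge F(x,0)=\frac\lambda2\|x\|^2$.

*Step 3: the PL inequality.* Fix $y$. Up to a constant, $F(x,y)=Q_1(x')+Q_2(x'')$, where

$$Q_1=\alpha\bar g(x',y)+\tfrac\lambda2\|x'\|^2,\qquad Q_2=16\alpha L_0\langle x'',y\rangle+\tfrac\lambda2\|x''\|^2.$$

Strong convexity gives $Q_2-\inf Q_2\le\|\nabla Q_2\|^2/(2\lambda)$. Let $A=\alpha L_0\|y\|$.

If $A\le\lambda/8$, then $\|y\|\le1/4$, and properties 1 and 2 give $\alpha\|\nabla_{x'}\bar g\|\le\frac\lambda2\|x'\|$ for all $x'$. Hence $0\le Q_1(x')-Q_1(0)\le\frac{3\lambda}4\|x'\|^2$ and $\|\nabla Q_1\|\ge\frac\lambda2\|x'\|$. So $Q_1-\inf Q_1\le3\|\nabla Q_1\|^2/\lambda$.

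If $A>\lambda/8$, then $\|\nabla Q_2\|\ge16A-\lambda\ge8A\ge\lambda$. So

$$Q_1-\inf Q_1\le2A+\lambda/2\le6A\le\|\nabla Q_2\|^2/\lambda.$$

In both cases $F(x,y)-\inf F(\cdot,y)\le3\|\nabla_xF\|^2/\lambda=\|\nabla_xF\|^2/(2\mu_x)$. Thus Assumption 3 holds.

*Step 4: the point $x$.* With probability at least $ce^{-t}$, some $v$ has $\bar\omega_v\ge c\varepsilon_t$. Take $x'=v$ and $x''=c_0\bar\omega_vv/(16L_0)$.

Since $\nabla_yg(v,0;\omega)=-c_0\omega_vv$, we have $\nabla_yF_S(x,0)=0$. So $y_S(x)=0$ and $\nabla\Phi_S(x)=\lambda x$, which has norm at most $12\mu_x$. On the other hand,

$$F(x,y)=\alpha\bar g(v,y)+\alpha c_0\bar\omega_v\langle v,y\rangle-\frac\mu2\|y\|^2+\frac\lambda2\|x\|^2.$$

By property 3, the maximizer is $y(x)=\alpha c_0\bar\omega_vv/\mu$. Hence

$$\Phi(x)\ge\frac{(\alpha c_0\bar\omega_v)^2}{2\mu}\ge c\beta\kappa\varepsilon_t^2.$$

The $x''$-block of $\nabla\Phi(x)-\nabla\Phi_S(x)$ equals $16\alpha L_0\,y(x)$, whose norm is at least $c\beta\kappa\varepsilon_t$. Since $\beta=\kappa_x\mu_x$, this proves (12).

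**Construction for (13).** On $B(0,2)\times B(0,1)$, define

$$f=\frac{\mu_x}2\|x\|^2-c_0\beta\sum_{v\in U_d}\omega_v\psi(x-v)-\frac\mu2\|y\|^2.$$

Assumptions 1 and 3 hold, and $\Phi(x)=\frac{\mu_x}2\|x\|^2$.

If $\kappa_x\varepsilon_t\ge C$, then with probability at least $ce^{-t}$ some $v$ has $\Phi_S(v)=\mu_x/2-c_0\beta\bar\omega_v<0$. The function $\Phi_S$ is nonnegative wherever all translates of $\psi$ vanish. So any global minimizer $x$ of $\Phi_S$ satisfies $1/2<\|x\|<3/2$. It is an interior point, hence stationary, and it satisfies (13). ∎
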